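# On the Cell Width Which Minimizes the Maximum Deviation of a Histogram

Claude

*Autonomous unpublished manuscript*

**Summary.** For a sample of size $k$ and a fixed origin, consider the cell width which brings the histogram closest to the density in the sup norm. The limiting joint distribution of this width and the resulting deviation is found. The density is assumed smooth. Sampling error and bias, in their optimal proportions, are assumed to have a nondegenerate combined maximum at one point, or at two by symmetry, away from the origin. The standard normal and Cauchy densities qualify. The relative fluctuations are of order $1/\log k$ for the width and $1/(\log k)^2$ for the deviation. They are governed by a stationary Gaussian process which does not depend on the density. In the limit, the width is not normal, the deviation is not double-exponential, and the two are dependent. A rule based on the data alone has the same limit, and improves on every nonrandom width.

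## 1. Introduction

Take $k$ independent observations with density $f$. Let $H_h$ be their histogram on the cells $[jh,(j+1)h)$, scaled to have area 1, and put

$$D(h)=\sup_x|H_h(x)-f(x)|.\tag{1.1}$$

Freedman and Diaconis [7] fix $h$ in advance, and find the joint limit law of the location and size of $\max(H_h-f)$. The location is normal, the size is double-exponential, and the two are independent. Suppose instead that $h$ may be chosen after the sample is drawn. Which width is best, and how small does it make $D$? This paper gives the joint limit law of the location and size of the minimum of $D$.

Assume that

(1.2) $f$ has three bounded continuous derivatives on the line.

Assume also that there are positive numbers $A,B$ and points $x_1,\dots,x_r$ with the next two properties.

(1.3) Each $x_i$ is nonzero, $f(x_i)=A$, and $|f'(x_i)|=B$. Either $r=1$, or $r=2$ and $f$ is symmetric about the midpoint of $x_1$ and $x_2$.

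(1.4) The function $\psi=\sqrt{f/A}+\frac12|f'|/B$ is less than $3/2$ except at the $x_i$, and $\psi''(x_i)=-\rho^2<0$.

The function $\psi$ is proportional to the combination $\sqrt f+\gamma|f'|$ of [7, Sect. 3], at the $\gamma$ which is best to first order. Examples are given in Sect. 7. Set

$$n=k^{1/3},\quad L=\log n,\quad h_0=\Big(\frac{2AL}{B^2k}\Big)^{1/3},\quad \ell=\log\frac{8L^2}{h_0},\quad \beta=3+\frac{9B^2}{4A^2\rho^2}.\tag{1.5}$$

Let $\Psi(z)=P\{|Z|>z\}$, where $Z$ is standard normal. Let $U$ consist of closed intervals of the same small, fixed length, centered at the $x_i$. Define

$$w(x,h,d)=\big(d-\tfrac12h|f'(x)|\big)\sqrt{\frac{kh}{f(x)}},\qquad \Lambda(h,d)=\frac1h\int_U\Psi(w(x,h,d))\,dx.\tag{1.6}$$

Thus $\Lambda$ approximates the expected number of cells on which the deviation exceeds $d$. Let $d_k$ be the least $d$ for which $\Lambda(h,d)\le\ell$ for some $h\in[h_0/8,4h_0]$. Let $h_k$ minimize $\Lambda(\cdot,d_k)$ on that interval. It will be shown that $h_k/h_0\to1$ and $d_k/h_0\to 3B/2$. Widths and deviations are measured on the scales

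$$t(h)=\frac L2\Big(1-\frac{h_k}{h}\Big),\qquad y(d)=3L^2\Big(\frac d{d_k}-1\Big).\tag{1.7}$$

The limit has two ingredients. The first is a continuous, centered, stationary Gaussian process $G$ with covariance

$$\Gamma(t)=2P\{\chi_3^2>|t|\}.\tag{1.8}$$

It defines a finite random measure

$$M(dt)=\exp\{G(t)-1-\beta t^2\}\,dt.\tag{1.9}$$

The second is a constant. Let $\zeta$ be a Brownian motion from 0 whose variance parameter is drawn at random from $|x_1|,\dots,|x_r|$. Attach independent copies $\zeta_j$ to the points $z_j$ of a unit-rate Poisson process on $(0,\infty)$, and put

$$\xi(s)=\max_j\,[\zeta_j(s)-z_j],\qquad \theta_\delta=\delta^{-1}P\{\xi(j\delta)>0\text{ for all }j\ge1\}.\tag{1.10}$$

(1.11) **Theorem.** *Assume* (1.2–4). *Then $\theta_\delta$ tends to a finite positive limit $\theta$ as $\delta\to0$. Let $\hat h$ be any random width such that*

$$D(\hat h)\le\inf_{h>0}D(h)+o_P(d_k/L^2).$$

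*As $k\to\infty$, the probability that $t(\hat h)\le t$ and $y(D(\hat h))>y$ tends to*

$$E\left[\frac{M(-\infty,t]}{M(\mathbb R)}\exp\{-\theta e^{y}M(\mathbb R)\}\right].$$

(1.12) **Corollary.** *In this limit law, the first variable is not normal, the second is not double-exponential, and the two are not independent.*

(1.13) **Corollary.** *Assume* (1.2–4).

(a) *There is a width $\hat h$, computed from the data without knowledge of $f$, to which* (1.11) *applies.*

(b) *For every nonrandom sequence of widths $h$,*

$$\frac{D(h)}{D(\hat h)}\ge1+(1+o_P(1))\frac{\log\log k}{\log k},$$

*and equality holds for $h=h_k$.*

(c) *Optimizing the origin as well as the width reduces $D(\hat h)$ by a relative amount which is only $O_P(\log\log k/(\log k)^2)$.*

Here is the idea. Call a cell bad if its deviation exceeds $d$. A change of order $h^2/L^3$ in the width slides the cells near $x_i$ far enough to give a new chance of having no bad cell. There are about $e^\ell$ such chances for bounded $t$, and each succeeds with probability about $e^{-\Lambda}$. So at the best width, about $\frac13\log k$ bad cells are expected and none occurs. The trials are dependent, because they use the same data. The variable $G(t)$ is the amount by which the number of bad cells, averaged over the widths near $t$, falls short of its mean.

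Sections 2 and 3 treat the centering and the normal approximation. Sections 4 and 5 estimate the dependence between widths. The results above are proved in Sect. 6. No limit law is claimed for a variable origin, or for densities which violate (1.2–4).

Earlier limit laws for the maximum deviation at a nonrandom bandwidth include those of Bickel and Rosenblatt [3], Giné and Nickl [8], and Neumeyer, Rabe and Trabs [14]. Results uniform in the bandwidth give the rate (Einmahl and Mason [6]) or the leading constant (Deheuvels and Ouadah [4]). Maillard [13] proves sup-norm oracle inequalities, up to constant factors, for a class of estimators containing histograms. At that precision $D(\hat h)$ and $D(h_k)$ cannot be told apart. For kernel estimators under integrated squared error, Hall and Marron [9] showed that the loss-minimizing bandwidth is asymptotically normal. I know of no previous limit law for the sup-norm minimizer or for its loss.

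Several ideas are borrowed. The constant $\theta$ and the passage through a mesh follow Pickands [15]. The search over grids resembles the search for long progressions in a random set, where Benjamini, Yadin and Zeitouni [2] obtain an ordinary Poisson approximation. A Poisson law with a lognormal parameter arises for the symmetric perceptron; see Sah and Sawhney [16]. The use of joint moments to identify the random parameter is modeled on small subgraph conditioning; see Janson [11]. The rule in (1.13a) compares the histogram with a more accurate estimate, as in Devroye's double kernel method [5].

The following standard estimate will be used repeatedly; compare Hüsler and Reiss [10].

(1.14) **Lemma.** *Let $Z,Z'$ be jointly normal and standard, with correlation $\varrho\ge0$. Put $q=[(1-\varrho)/(1+\varrho)]^{1/2}$. For $w>0$,*

$$P\{|Z|>w,\ |Z'|>w\}/\Psi(w)\le\Psi(qw)+\Psi(w).$$

*As $w\to\infty$, the left side is $\Psi(qw)+o(1)$, uniformly in $\varrho$.*

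*Proof.* Suppose $\varrho<1$, the other case being trivial. By symmetry,

$$P\{Z>w,Z'>w\}=2P\{w<Z<Z'\}=E[\Psi(qZ);Z>w].$$

Given $Z>w$, the excess $Z-w$ tends to 0 in probability. Opposite signs contribute at most $\Psi(w)^2$, because $P\{Z'<-w\mid Z=z\}$ is nonincreasing in $z$. □

(1.15) **Notation.** Write $a\approx b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from 0 and $\infty$. The distance from $x$ to the nearest integer is $\|x\|$. The letters $c,C$ denote positive constants which may change from line to line. Put $u=\sqrt{2L}$ and $N=8L^2/h_k$. A width is also described by the finer coordinate $s=Nt$, so that

$$1/h=1/h_k-s/(4L^3).$$

The number $y(d)$ is called the *level* of $d$.

## 2. The Centering Constants

Put $a=\sqrt{f/A}$ and $b=|f'|/B$. Write $h=h_0e^\tau$ and $d=Bh_0(\frac32+\eta)$. Then $w=uv$, where

$$v(x,\tau,\eta)=e^{\tau/2}\big[\tfrac32+\eta-\tfrac12b(x)e^\tau\big]/a(x).\tag{2.1}$$

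In particular $v(x,0,0)=1+(\frac32-\psi)/a$. Since $b'=-2a'$ at $x_i$, the values at $(x_i,0,0)$ are

$$v=v_\eta=1,\quad v_x=v_\tau=0,\quad v_{xx}=\rho^2,\quad v_{\tau\tau}=-\tfrac34,\quad |v_{x\tau}|=\frac{3B}{4A}.\tag{2.2}$$

Take the intervals of $U$ disjoint, and so short that on $U$ we have $f>0.9A$, $f'\ne0$, and $(v^2/2)_{xx}>\rho^2/2$ at $\tau=\eta=0$.

(2.3) **Lemma.** (a) $h_k\approx h_0$ *and* $d_k\approx\frac32Bh_0$.

(b) *If $t=o(L)$ and $y=o(L^2)$, then*

$$L\log(\Lambda/\ell)=(\beta+o(1))t^2-(1+o(1))y.$$

*On each interval of $U$, the probability density proportional to $\Psi(w)$ then has a mode $\bar x$ tending to $x_i$. This density lies between $cu\,e^{-Cu^2(x-\bar x)^2}$ and $Cu\,e^{-cu^2(x-\bar x)^2}$.*

(c) *If $y=o(L^2)$, then $L\log(\Lambda/\ell)\ge ct^2-(1+o(1))y$, uniformly for $h\in[h_0/8,4h_0]$.*

*Proof.* Uniformly for bounded $\tau$ and $\eta$,

$$L^{-1}\log\Lambda\to1-\min_U(v^+)^2.$$

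For $\tau=0$ and $\eta>0$ the limit is negative. Also $v(x_1,\tau,0)=\frac32e^{\tau/2}-\frac12e^{3\tau/2}\le1-c\tau^2$ on the range of $\tau$. So the limit is positive if $\eta<0$, and is at least $c\tau^2$ if $\eta=0$. This proves (a). It follows that $\Lambda=\ell$ and $\partial_\tau\Lambda=0$ at $(h_k,d_k)$.

For (b), symmetry allows us to consider one interval of $U$. Put $\phi=-u^{-2}\log\Psi(uv)$. The normal hazard rate at $z$ is asymptotic to $z$, and its derivative tends to 1. Hence $\phi\to v^2/2$ uniformly with two derivatives, for $(\tau,\eta)$ near 0. In particular $c\le\phi_{xx}\le C$, which gives the bounds on the density.

Now let $k\to\infty$ and $(\tau,\eta)\to0$ in any manner. Under that density, $u(x-\bar x)$ tends to the normal law with mean 0 and variance $\rho^{-2}$, and its moments converge. Taking means and variances under the same density, and using (2.2),

$$u^{-2}\partial_\eta\log\Lambda=-E\phi_\eta\to-1,$$

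$$u^{-2}\partial_\tau^2\log\Lambda=-E\phi_{\tau\tau}+u^2\operatorname{Var}\phi_\tau\to\frac34+\frac{9B^2}{16A^2\rho^2}=\frac\beta4 .$$

Starting from $(h_k,d_k)$, change first $\tau$ and then $\eta$. The changes are asymptotic to $2t/L$ and $y/(2L^2)$, and (b) follows.

For (c), argue along subsequences on which $\tau$ converges. Use (b) if the limit is 0, and the first display of the proof otherwise. □

Now $\ell=\log N+o(1)\approx L$. So for bounded $y$,

$$\Lambda\ge\log N+ct^2-C\qquad\text{for }h\in[h_0/8,4h_0],\tag{2.4}$$

$$\Lambda=\log N+\beta t^2-y+o(1)\qquad\text{for bounded }t.\tag{2.5}$$

Also $\Lambda\approx L$ when $y$ is bounded and $|t|\le2L^{1/4}$.

## 3. The Normal Approximation

Let $F$ and $F_k$ be the true and empirical distributions. Two classical facts are used.

- By [12], the sample and a Brownian motion $V$ can be constructed together so that
$$\sup_x\big|F_k(x)-F(x)-k^{-1/2}[V(F(x))-F(x)V(1)]\big|=O_P(k^{-1}\log k).$$
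- By Lévy's theorem, the largest increment of a Brownian motion over subintervals of length at most $\delta$ of a fixed compact interval is asymptotic to $[2\delta\log(1/\delta)]^{1/2}$ as $\delta\to0$.

Let $I=[x,x+h)$ be a cell, with any origin and with $h\in[h_0/8,4h_0]$. Put $e(I)=[F_k(I)-F(I)]/h$. By Taylor's theorem the maximum deviation on $I$ is

$$|e(I)|+\tfrac12h|f'(x)|+O(h^2).\tag{3.1}$$

Uniformly in $I$,

$$e(I)=\frac{V(F(x+h))-V(F(x))}{h\sqrt k}+O_P(k^{-1/2}).\tag{3.2}$$

On a neighborhood of $U$, define Brownian increments by $dW=f^{-1/2}\,d(V\circ F)$. Put $Z_I=[W(x+h)-W(x)]/\sqrt h$. Integration by parts gives, uniformly there,

$$e(I)=\sqrt{f(x)/(kh)}\;Z_I+O_P(k^{-1/2}).\tag{3.3}$$

All these errors are $o_P(d_k/L^2)$.

From now on, call $I$ *bad* at level $y(d)$ if $|Z_I|>w(x,h,d)$. This has probability $p_I=\Psi(w)$, and disjoint cells are independent. Since $\log\Psi(w)$ has Lipschitz constant $O(L)$ in $x$, the cells of one histogram satisfy

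$$\sum_{x\in U}p_I=\Lambda\,[1+O(Lh)]+O(\max p_I).\tag{3.4}$$

So the probability that none of them is bad is at most $C\exp\{-\min(\Lambda,L^2)\}$.

(3.5) **Lemma.** *Fix $y$. With probability tending to 1, the following hold for all origins at once.*

(a) *Every width outside $[h_0/8,4h_0]$ gives maximum deviation above $1.1\,d_k$.*

(b) *Every width with $|t|>L^{1/4}$ gives maximum deviation of level above $y$.*

(c) *Every width gives maximum deviation of level above $-20\log L$.*

*Proof.* Describe the cell boundaries as the $x$ for which $x/h-\alpha$ is an integer, with $0\le\alpha<1$. For widths in $[h_0/8,4h_0]$, take a net with spacing $L^{-2}$ in $s$ and $L^{-5}$ in $\alpha$. It has $O(NL^8)$ members.

Passing to the nearest member moves the boundaries near $U$ by $O(hL^{-5})$. By Lévy's theorem, the $Z_I$ change uniformly by $O_P(L^{-2})$. Raising the level by 1 raises $w$ by at least $cL^{-3/2}$. So outside an event of vanishing probability, if a histogram has deviation of level at most $y$, its neighbor in the net has no bad cell in $U$ at level $y+1$.

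Sum the bound following (3.4) over the net. In case (b), (2.4) gives $\Lambda\ge\log N+cL^{1/2}$. In case (c), (2.3c) gives $\Lambda\ge\log N+10\log L$. This settles (b) and (c) inside $[h_0/8,4h_0]$, and it remains to prove (a).

If $h>4h_0$, then $f$ varies by at least $(4+o(1))Bh_0$ on the cell containing $x_1$. The deviation is at least half of this, which exceeds $1.1\,d_k$.

If $h<h_0/8$, merge consecutive cells to get a width in $[h_0/8,h_0/4]$. If the original deviation is at most $1.1\,d_k$, then $|e(I)|\le1.1\,d_k$ on each merged cell. By (3.3), some member of the net then has $|Z_I|\le0.9u$ throughout $U$. For a given member, this has probability at most $\exp\{-n^{0.19+o(1)}\}$. □

From here on, take the origin at 0 and $|t|\le2L^{1/4}$. By (3.1–2) and Lévy's theorem, the deviation on a cell at $x$ is at most $Bh_0[\psi(x)+o_P(1)]$, uniformly over the line. By (1.2), $\psi$ vanishes at infinity. Hence we can choose $\varepsilon_k\ge L^{-1/4}$ tending to 0 so slowly that the cells farther than $\varepsilon_k$ from the $x_i$ have two properties. With probability tending to 1, their deviations all have level below $-L$. And by (2.3b), those in $U$ contribute $o(1)$ to (3.4) at bounded levels.

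Retain only the cells whose index $j$ has $jh_k$ within $3\varepsilon_k$ of some $x_i$. This index set does not depend on $h$. The discarded cells are among those just described, since $jh$ moves by only $O(L^{-3/4})$ near $U$. For retained cells and bounded levels,

$$w\approx u,\qquad p_I=n^{-1+o(1)},\qquad \sum p_I=\Lambda+o(1)\approx L.\tag{3.6}$$

Each $x_i$ accounts asymptotically for the fraction $1/r$ of this sum.

Let $Y(s)$ be the least level at which the width $s$ has no retained bad cell. It is continuous in $s$, and

$$\sup_{|t|\le L^{1/4}}\big|\max\{y(D(h)),-L\}-\max\{Y(s),-L\}\big|\to0\quad\text{in probability.}\tag{3.7}$$

Finally, let $I,I'$ be overlapping cells of widths $h,h'$. Their correlation, meaning that of $Z_I$ and $Z_{I'}$, is $\varrho=|I\cap I'|/\sqrt{hh'}$. Since $|h-h'|\le|I\triangle I'|$,

$$2(1-\varrho)=\frac{|I\triangle I'|-(\sqrt h-\sqrt{h'})^2}{\sqrt{hh'}}\approx\frac{|I\triangle I'|}{h}.\tag{3.8}$$

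## 4. Neighboring Widths

In this section the levels and $|s-s'|$ are bounded. Write $Z_j(s)$ and $w_j(s,y)$ for the variable and threshold of cell $j$, and $p_j=\Psi(w_j(s,y))$. Put $\kappa=1/(uL)$. From the definitions,

$$\partial w_j/\partial y\approx\kappa,\qquad |\partial w_j/\partial s|\le n^{-1+o(1)}.$$

For a cell near $x_i$, (3.8) shows that the correlation of $Z_j(s)$ and $Z_j(s')$ satisfies $2(1-\varrho)\approx\kappa^2|x_i|\,|s-s'|$. Thus

$$Z_j(s')=\varrho Z_j(s)+\kappa\,\zeta',\qquad \operatorname{Var}\zeta'\approx|x_i|\,|s-s'|,\tag{4.1}$$

with $\zeta'$ independent of $Z_j(s)$.

Put $z=[w_j(s,y)-|Z_j(s)|]/\kappa$. On $0\le z\le w_j/\kappa$, its density is

$$(1+o(1))\,(p_j/L)\exp\{\kappa w_jz-\tfrac12\kappa^2z^2\}.\tag{4.2}$$

This is at most $C(p_j/L)e^z$, and is asymptotic to $p_j/L$ for bounded $z$.

Let $0\le\varepsilon\le1$. Given $z\ge0$, cell $j$ can be bad at width $s'$ and level $y+\varepsilon$ only if $|\zeta'|\ge z+\varepsilon/2-|s-s'|$. The conditional probability of this is at most

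$$C\exp\{-c(z+\varepsilon)^2/|s-s'|\}.\tag{4.3}$$

For a finite set $\mathcal S$ of positive numbers, put $\mu(\mathcal S)=E\max_{\sigma\in\mathcal S\cup\{0\}}\zeta(\sigma)$. Then $e^{-\mu(\mathcal S)}$ is the probability that $\xi\le0$ on $\mathcal S$.

(4.4) **Lemma.** *Fix $\mathcal S$. At a common bounded level, and uniformly in $s$,*

$$\sum_jP\{\text{cell }j\text{ is not bad at }s,\text{ but is bad at }s-\sigma\text{ for some }\sigma\in\mathcal S\}\to\mu(\mathcal S).$$

*Proof.* Apply (3.8) to each pair of these widths. It shows that the residuals $\zeta'$ in (4.1), indexed by $\sigma$, converge jointly to a Brownian motion with variance parameter $|x_i|$.

By symmetry, suppose $Z_j(s)>0$. Since $(1-\varrho)u=o(\kappa)$, the conditional probability of the event, given $z>0$, tends to the probability that this motion exceeds $z$ somewhere on $\mathcal S$. Integrate against (4.2), using (4.3) for domination, and sum by (3.6). □

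(4.5) **Lemma.** *For bounded $y$ and $0<\delta,\varepsilon\le1$,*

$$P\Big\{\min_{[s,s+\delta]}Y<y,\ \ Y(s)>y+\varepsilon\Big\}\le CN^{-1}e^{-ct^2}\delta^3\varepsilon^{-6}.$$

*Proof.* Suppose $Y(s)\le y$ and $Y(s')>y+\varepsilon$, with $|s-s'|\le1$. Then some cell $j$ is not bad at $(s,y)$ and is bad at $(s',y+\varepsilon)$. By (4.2–3), this has probability at most $C(p_j/L)\exp\{-c\varepsilon^2/|s-s'|\}$.

That event depends only on the increments of $W$ in cells $j-1,j,j+1$ of the width $s$. Independently of it, the other cells of that width all fail to be bad with probability at most $Ce^{-\Lambda}$. By (2.4) and (3.6),

$$P\{Y(s)\le y,\ Y(s')>y+\varepsilon\}\le CN^{-1}e^{-ct^2}\exp\{-c\varepsilon^2/|s-s'|\}.$$

Now put $y_m=y+\varepsilon2^{-m/4}$. On the event in the lemma, $Y<y$ at some dyadic point of $[s,s+\delta)$. Follow its successive dyadic approximations from the left. For some $m\ge1$, there are adjacent points of the $m$-th subdivision with $Y\le y_m$ at one and $Y>y_{m-1}$ at the other. The probability is therefore at most

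$$CN^{-1}e^{-ct^2}\sum_{m\ge1}2^m\exp\{-c\varepsilon^22^{m/2}/\delta\}.$$

Use $e^{-x}\le6x^{-3}$. □

Take $\delta=\varepsilon=1$, and add the bound $P\{Y(s)\le y+1\}\le CN^{-1}e^{-ct^2}$. Summing over unit intervals of $s$ gives, for any interval $J\subset[-L^{1/4},L^{1/4}]$,

$$P\Big\{\inf_{s/N\in J}Y(s)<y\Big\}\le C\int_Je^{-ct^2}dt+o(1).\tag{4.6}$$

## 5. Distant Widths

In this section both $t$ and $y$ are bounded, and all estimates are uniform. A *trial* is a pair $g=(s,y)$. It *succeeds* if $Y(s)\le y$. Only a bounded number of trials are compared at one time.

Cut the line into blocks $Q$ of length $n^{-1/2}$. Let $\mathcal E_Q(g)$ be the event that $g$ has a bad cell contained in $Q$. For a family of random variables $X=(X_Q)$, write

$$\nu(X)=\sum_QEX_Q,$$

and use the same notation for families of events. Thus $\nu$ is a finite measure on pairs consisting of a block and a sample point.

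Call two cells *matched* if their correlation exceeds $0.6$. A cell has at most one match in any other trial. By (1.14), two overlapping unmatched cells are both bad with probability at most $n^{-5/4+o(1)}$, and there are at most $n^{1+o(1)}$ such pairs. There are $n^{3/2+o(1)}$ disjoint pairs sharing a block, each bad with probability $n^{-2+o(1)}$. So the expected number of unmatched bad pairs sharing a block is $o(1)$. The expected number of bad cells within $3h$ of the end of a block is also $o(1)$.

Bonferroni's inequalities now allow sums over blocks to be replaced by sums over cells:

$$\nu(\mathcal E(g))=\Lambda+o(1),\qquad \nu(\mathcal E(g)\cap\mathcal E(g'))=\sum_{I,I'\text{ matched}}P\{I,I'\text{ bad}\}+o(1).\tag{5.1}$$

The same holds for three trials. Likewise, the sum in (4.4) equals $\nu\big(\bigcup_\sigma\mathcal E(s-\sigma,y)\setminus\mathcal E(s,y)\big)+o(1)$.

Call the pair $h,h'$ *resonant* if $\|mh/h'\|\le L^{-6}$ for some positive integer $m<L^2$.

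(5.2) **Lemma.** (a) *If $y=y'$ and $|s-s'|\le L^6$, then $\nu(\mathcal E(g)\setminus\mathcal E(g'))\ge c|s-s'|^{1/6}-1$.*

(b) *If $|s-s'|\ge L^5$, then $\nu(\mathcal E(g)\cap\mathcal E(g'))\le C$.*

(c) *If the widths are not resonant, then $\nu(\mathcal E(g)\cap\mathcal E(g'))=\Gamma(t-t')+o(1)$.*

*Proof.* On the retained cells $v_\tau\to0$ uniformly, by (2.2). Between matched cells, $x$, $\tau$ and $\eta$ change by $O(h)$, $O(1/L)$ and $O(1/L^2)$. So their thresholds differ by $o(1/u)$, and $p_{I'}\approx p_I$.

Put $\omega=1/h'-1/h=(s-s')/(4L^3)$. The left endpoint $x=jh$ of $I$ is at distance $h'\|x\omega\|$ from the nearest boundary of $g'$. By (1.14) and (3.8),

$$P\{I,I'\text{ bad}\}\le(1+o(1))\,p_I\,\Psi\big(c\sqrt{L\|x\omega\|}\big)+n^{-2+o(1)}.\tag{5.3}$$

(a) Here the factor $1+o(1)$ in (5.3) is at most $1+n^{-1+o(1)}$, so

$$\nu(\mathcal E(g)\setminus\mathcal E(g'))\ge c\sum_Ip_I\min\{1,\sqrt{L\|x\omega\|}\}-o(1).$$

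Consider the interval of length $L^{-1/2}$ centered at the mode $\bar x$ near $x_1$. By (2.3b), its cells have comparable $p_I$, with sum at least $cL$.

If $|\omega|\le1/(4|x_1|)$, then $\|x\omega\|\ge c|s-s'|/L^3$ throughout this interval. Otherwise, the part where $\|x\omega\|\le1/L$ has length $O(1/L)$ and $O(L^3)$ components, so it contains a vanishing fraction of the cells. In both cases the sum is at least $c\min\{L,|s-s'|^{1/2}\}$. This implies (a).

(b) From one cell to the next, $x\omega$ moves by $\alpha=h|\omega|=O(1/L)$. Divide the cells into runs of $\lfloor1/\alpha\rfloor$. A run has length at most $1/|\omega|\le4L^{-2}$, so its $p_I$ are comparable. Within a run the points $x\omega$ are $\alpha$-separated modulo 1. The average of the factor $\Psi$ in (5.3) is therefore $O(\alpha+1/L)=O(1/L)$. Incomplete runs at the ends of the retained range contribute $o(1)$. Now use $\sum p_I\approx L$.

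(c) By Dirichlet's theorem, $h/h'$ is within $1/(mL^6)$ of a reduced fraction with denominator $m\le L^6$. By hypothesis $m\ge L^2$. Divide the cells into runs of $m$. On each run, $p_I$ is constant up to a factor $1+o(1)$.

Write the boundary of $g'$ nearest to $x$ as $x+\sigma h'/L$. Over a run, the values of $\sigma$ modulo $L$ lie within $L^{-5}$ of an equally spaced set of $m$ points. For bounded $\sigma$,

$$L|I\triangle I'|/h=|\sigma|+|\sigma+2\Delta|+o(1),\qquad\text{where }\Delta=t'-t.$$

By (1.14) and (3.8),

$$P\{I,I'\text{ bad}\}/p_I=\Psi\Big(\sqrt{\tfrac12(|\sigma|+|\sigma+2\Delta|)}\Big)+o(1).$$

Large $\sigma$ are controlled by (5.3). So $L$ times the average of this ratio over a run is a Riemann sum, equal up to $o(1)$ to

$$\int P\{Z^2>\max(|\sigma+\Delta|,|\Delta|)\}\,d\sigma=2E[Z^2;Z^2>|\Delta|]=\Gamma(\Delta).$$

Sum over the runs as in (b). □

Fix $\delta>0$, and call the points of $\delta\mathbb Z$ on the $s$-axis *mesh points*. Fix also a function $y^*(t)$, equal to $y_-$ for $t\le t_0$ and to $y_+$ for $t>t_0$. Identify the mesh point $s$ with the trial $(s,y^*(s/N))$. For a bounded interval $J$ of length at least $1/L$, let $X^J_Q$ be the average of the indicators of $\mathcal E_Q(s)$ over the mesh points with $s/N\in J$.

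(5.4) **Lemma.** *For any trial $g$, the fraction of these mesh points which are resonant with $g$ is $O(L^{-2})$. Moreover,*

$$\nu(X^J1_{\mathcal E(g)})=\frac1{|J|}\int_J\Gamma(t-t')\,dt'+o(1),\qquad \nu\big((X^J)^21_{\mathcal E(g)}\big)=o(1).$$

*Proof.* The resonant ratios in $[\frac12,2]$ form $O(L^4)$ intervals of total length $O(L^{-4})$. The ratio $h/h'$ is affine in $t'$, with slope asymptotic to $-2/L$. This gives the first claim. Each resonant point has $\nu(\mathcal E(g)\cap\mathcal E(g'))=O(L)$, so (5.2c) gives the second.

For the third, bound the probability that three matched cells are bad by the geometric mean of two bounds (5.3). This gives

$$\nu\big((X^J)^21_{\mathcal E(g)}\big)\le C\sum_Ip_I\Big[\operatorname*{ave}_{s'}\Psi\big(c\sqrt{L\|x\omega\|}\big)^{1/2}\Big]^2+o(1).$$

Since $x_i\ne0$, the quantity $x\omega$ moves in equal steps of order $L^{-3}$ as $s'$ runs over the mesh. The number of complete turns modulo 1 tends to infinity. So the average is $O(1/L)$, and the sum is $O(1/L)$. □

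## 6. The Proof of the Main Theorem

(6.1) **Proposition.** *Fix $T$, $\delta$ and $y^*$. The probability that no mesh point with $|t|\le T$ succeeds tends to*

$$E\exp\{-\theta_\delta\mathcal M\},\qquad\text{where }\mathcal M=\int_{-T}^Te^{y^*(t)}M(dt).$$

*Proof.* The moments of $\mathcal M$ grow too fast for the usual method of moments. The moments of the number of successes will therefore be computed jointly with the characteristic function of

$$G_k(t)=\sum_Q\big(EX_Q^{J(t)}-X_Q^{J(t)}\big),\qquad J(t)=[t,t+1/L].$$

*Step 1. A product formula.* Fix finitely many rational numbers $\lambda_a$ and $t'_a$. Put

$$\mathcal G_k=\sum_a\lambda_aG_k(t'_a),\qquad X=-\sum_a\lambda_aX^{J(t'_a)},\qquad K(t)=\sum_a\lambda_a\Gamma(t-t'_a).$$

Then $\mathcal G_k=\sum_QX_Q-\nu(X)$. Let $\Sigma=\sum_a\lambda_aK(t'_a)$. By (5.4),

$$\nu(X^2)\to\Sigma,\quad \nu(|X|^3)\to0,\quad \nu(X1_{\mathcal E(g)})=-K(t)+o(1),\quad \nu(X^21_{\mathcal E(g)})\to0.\tag{6.2}$$

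The first relation shows that $\Gamma$ is a covariance. Since $\Gamma(0)-\Gamma(t)=O(|t|^{3/2})$, the process $G$ has a continuous version. Put $\mathcal G=\sum\lambda_aG(t'_a)$.

Take a bounded number of trials, and let $\mathcal F_Q$ be the union of their events $\mathcal E_Q$. Let $\Omega$ be the event that they all succeed. Let $\Omega'\supset\Omega$ be the event that no $\mathcal F_Q$ occurs.

We use the local lemma in the following form [1, proof of Lemma 5.1.1]. Suppose each of finitely many events has probability at most $p$, and is independent of the family of all but $m$ of the others, where $mp\le1/4$. Then each has conditional probability at most $2p$, given the failure of any set of the others. Here every cell meets a bounded number of others, and $O(n^{1/2})$ cells straddle the ends of blocks. Hence $P(\Omega)=(1-o(1))P(\Omega')$.

The blocks are independent, so

$$E\big[1_{\Omega'}e^{\mathrm i\sum X_Q}\big]=\prod_Q(1+a_Q),\qquad a_Q=E\big[e^{\mathrm iX_Q}(1-1_{\mathcal F_Q})-1\big].$$

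There are $O(n^{1/2})$ nontrivial factors, and $|a_Q|\le n^{-1/2+o(1)}$. So the product is $\exp\{\sum a_Q+o(1)\}$. By Taylor's theorem and (6.2),

$$\sum a_Q=-\nu(\mathcal F)+\mathrm i\nu(X)-\tfrac12\Sigma-\mathrm i\nu(X1_{\mathcal F})+o(1).$$

Therefore, uniformly in the trials,

$$E[1_\Omega e^{\mathrm i\mathcal G_k}]=e^{-\nu(\mathcal F)}\big[\exp\{-\tfrac12\Sigma-\mathrm i\nu(X1_{\mathcal F})\}+o(1)\big].\tag{6.3}$$

*Step 2. Separated points.* Fix a positive integer $R$. Call a mesh point a *leader* if it succeeds and the preceding $R$ mesh points do not. Let $S$ be the number of leaders with $|t|\le T$. The falling factorial $(S)_m$ counts ordered $m$-tuples $s_1,\dots,s_m$ of distinct leaders.

Call a tuple of mesh points *separated* if its mutual distances exceed $2L^5$. By (2.5), (5.2b) and (6.3), all the points of a separated tuple succeed with probability $O(N^{-m})$. So any $o(N^m)$ separated tuples can be ignored. Ignore those with a resonant pair, and those with a point within $R\delta$ of the jump of $y^*$.

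Expand the indicator that $s_b$ is a leader by inclusion and exclusion. There is one term for each $\mathcal S_b\subset\{\delta,\dots,R\delta\}$. It has sign $(-1)^{|\mathcal S_b|}$, and requires success at $s_b$ and on $s_b-\mathcal S_b$. Let $\mathcal F_b$ be the union of the corresponding $\mathcal E$'s. Put $\mathcal F_b'=\mathcal F_b\setminus\mathcal E(s_b)$ and $\mathcal F=\bigcup\mathcal F_b$. By (4.4), $\nu(\mathcal F'_b)\to\mu(\mathcal S_b)$.

Let $\bar X=X^{[-T-1,T+1]}$. The average of $1_{\mathcal F_b}$ over $s_b$ is at most $C\bar X$. For distinct indices $a,b,b'$, averaging over $s_b$ and $s_{b'}$ and using (5.4) gives

$$\operatorname{ave}\,\nu(\mathcal F_a\cap\mathcal F_b\cap\mathcal F_{b'})\le C\nu(\bar X^21_{\mathcal F_a})\to0,$$

$$\operatorname{ave}\,\nu(\mathcal F'_a\cap\mathcal F_b)\le C\big[\nu(\mathcal F_a')\,\nu(\bar X^21_{\mathcal F_a})\big]^{1/2}\to0.$$

So these quantities are $o(1)$ outside a set of $o(N^m)$ tuples. For the remaining tuples, Bonferroni's inequalities, (2.5) and (5.2c) give

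$$\nu(\mathcal F)=\sum_b\big[\log N+\beta t_b^2-y^*(t_b)+\mu(\mathcal S_b)\big]-\sum_{a<b}\Gamma(t_a-t_b)+o(1).$$

The function $1_{\mathcal F}-\sum_b1_{\mathcal E(s_b)}$ is bounded. By (4.4) and (5.2b), it vanishes outside a subset of $\mathcal F$ of bounded $\nu$-measure. So Schwarz's inequality and (6.2) give

$$\nu(X1_{\mathcal F})=-\sum_bK(t_b)+o(1).$$

Substitute both estimates in (6.3). The signed sum of $e^{-\mu(\mathcal S_b)}$ is the probability that $\xi(j\delta)>0$ for $1\le j\le R$. Call this $\delta\theta_{\delta,R}$. The mesh has spacing $\delta/N$ in $t$. Hence the contribution of separated tuples to $E[(S)_me^{\mathrm i\mathcal G_k}]$ tends to

$$\theta_{\delta,R}^m\int_{[-T,T]^m}\exp\Big\{\sum_b\big[y^*(t_b)-\beta t_b^2+\mathrm iK(t_b)\big]+\sum_{a<b}\Gamma(t_a-t_b)-\tfrac12\Sigma\Big\}\,dt_1\cdots dt_m.$$

Since $\Gamma(0)=2$, the formula for Gaussian exponential moments identifies this as $E[(\theta_{\delta,R}\mathcal M)^me^{\mathrm i\mathcal G}]$.

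*Step 3. The other tuples.* Distinct leaders are more than $R\delta$ apart. Put a tuple which is not separated in increasing order, and split it into groups at the gaps exceeding $2L^5$. Every group has diameter at most $L^6$, and some group has diameter above $R\delta$.

Keep only the end points of each group, and raise their levels to $\max y^*$. By (5.2a,b) and Bonferroni's inequality, these trials have

$$\nu(\mathcal F)\ge\sum_{\text{groups}}\big[\log N+c\,(\text{diameter})^{1/6}\big]-C.$$

A group of diameter $j\delta$ can be placed in at most $CN(1+j)^m$ ways. By (6.3), the expected number of such tuples of leaders is at most

$$C\sum_{j>R}(1+j)^m\exp\{-c(j\delta)^{1/6}\}.$$

The constants do not depend on $R$, so this tends to 0 as $R\to\infty$.

*Step 4. Identifying the limit.* Clearly $\theta_{\delta,R}\downarrow\theta_\delta$. There are countably many choices of $m,\lambda_a,t'_a$. So we may let $R=o(N)$ grow so slowly with $k$ that, for all of them,

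$$E[(S)_me^{\mathrm i\mathcal G_k}]\to E[(\theta_\delta\mathcal M)^me^{\mathrm i\mathcal G}].$$

The case $m=0$ is (6.3) with no trials. It shows that $G_k$ converges in law to $G$ on the rationals. The case $\lambda_a=0$ shows that every moment of $S$ stays bounded.

Let $(S_\infty,G)$ be any subsequential joint limit. By uniform integrability and the uniqueness of Fourier transforms,

$$E[(S_\infty)_m\mid G]=(\theta_\delta\mathcal M)^m\qquad\text{for all }m.$$

A Poisson law is determined by its moments. So given $G$, the variable $S_\infty$ is Poisson with mean $\theta_\delta\mathcal M$. Hence $P\{S=0\}\to Ee^{-\theta_\delta\mathcal M}$.

Finally, the first success with $|t|\le T$ is a leader unless one of the $R$ mesh points preceding that range succeeds. This has probability $O(R/N)$. □

*Proof of Theorem* (1.11). Put $\theta=\sup_\delta\theta_\delta$. Since $P\{\xi(s)\le0\}=e^{-c\sqrt s}$, a union bound shows that $\theta_\delta>0$ for large $\delta$. Next take $y^*=0$ and $T$ small. By (4.6) and (6.1), $Ee^{-\theta_\delta\mathcal M}\ge\frac12$ for every $\delta$. So $0<\theta<\infty$.

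Return to general $T$ and $y^*$. Let $P_k$ be the probability that $Y(Nt)>y^*(t)$ for all real $t\in[-T,T]$. Apply (6.1) to $y^*$ with mesh $\delta'$, and to $y^*+2\varepsilon$ with mesh $\delta$. Summing (4.5) over the intervals of the second mesh gives

$$E\exp\{-e^{2\varepsilon}\theta_\delta\mathcal M\}-C\delta^2\varepsilon^{-6}\le\liminf P_k\le\limsup P_k\le E\exp\{-\theta_{\delta'}\mathcal M\}.$$

The intervals containing an end point or the jump of $y^*$ contribute only $O(1/N)$ here. Take the infimum over $\delta'$, then let $\delta\to0$, and then $\varepsilon\to0$. The function $z\mapsto Ee^{-z\mathcal M}$ is continuous and strictly decreasing. It follows that $\theta_\delta\to\theta$ and $P_k\to Ee^{-\theta\mathcal M}$.

Let $Y_-$ and $Y_+$ be the infima of $y(D(h))$ over all widths with $t(h)\le t_0$ and $t(h)>t_0$ respectively. Let $T\to\infty$, using (4.6), (3.5) and (3.7). The result is

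$$P\{Y_->y_-,\ Y_+>y_+\}\to E\exp\big\{-\theta e^{y_-}M(-\infty,t_0]-\theta e^{y_+}M(t_0,\infty)\big\}.$$

In the limit, and given $G$, the variables $e^{Y_-}$ and $e^{Y_+}$ are thus independent exponentials, with rates $\theta M(-\infty,t_0]$ and $\theta M(t_0,\infty)$. In particular they are almost surely unequal.

By hypothesis, $y(D(\hat h))=\min(Y_-,Y_+)+o_P(1)$. So the events $t(\hat h)\le t_0$ and $Y_-<Y_+$ differ by an event of vanishing probability. The formula for the smaller of two independent exponentials completes the proof. □

*Proof of Corollary* (1.12). Call the limiting pair $(T^*,Y^*)$. The variable $M(\mathbb R)$ has finite positive variance, because $0<\Gamma\le2$. As $y\to-\infty$,

$$P\{Y^*\le y\}\approx\theta e^yEM(\mathbb R).$$

The only double-exponential law, of either orientation, with this left tail has survival function $\exp\{-\theta e^yEM(\mathbb R)\}$. Strict Jensen's inequality excludes it.

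By the Cameron–Martin formula, $T^*$ has density

$$e^{-\beta t^2}\,E\Big[1\Big/\int e^{\Gamma(t-t')}M(dt')\Big].$$

The second factor is strictly less than $E[1/M(\mathbb R)]$, which is finite by Jensen's inequality. It tends to that number as $|t|\to\infty$. So it is not the exponential of a polynomial, and $T^*$ is not normal.

Given $Y^*\le y$, the law of $T^*$ tends as $y\to-\infty$ to $EM(dt)/EM(\mathbb R)$, which is normal. So the two variables are dependent. □

*Proof of Corollary* (1.13). For (a), put $b=k^{-1/5}$ and $\hat f(x)=F_k([x-b,x+b))/(2b)$. By (1.2) and the two facts quoted in Sect. 3,

$$\sup|\hat f-f|=O_P(k^{-2/5}\sqrt{\log k})=o_P(d_k/L^2).$$

Choose $\hat h$ to minimize $\sup|H_h-\hat f|$ to within $1/k$. Then $D(\hat h)\le\inf D+2\sup|\hat f-f|+1/k$.

For (b), (3.5a) allows us to suppose $h\in[h_0/8,4h_0]$. At level $(1-\varepsilon)L\log L$, (2.3c) shows that $\Lambda\to\infty$. So some cell is bad with probability tending to 1. For $h=h_k$, at level $(1+\varepsilon)L\log L$, (2.3b) shows that $\Lambda\to0$. So with probability tending to 1 no retained cell is bad, and the other cells have level below $-L$. The level of $D(\hat h)$ is $O_P(1)$. By (1.7), the level $L\log L$ corresponds to the relative excess $\log L/(3L)\approx\log\log k/\log k$.

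Part (c) follows from (3.5c) and the theorem. □

## 7. Examples

(7.1) *Example.* Let $f$ be standard normal, and take $x_{1,2}=\pm1/\sqrt2$, so $B/A=1/\sqrt2$. For $x>0$, the derivative $\psi'$ has the sign of

$$\sqrt2\,(1-x^2)-x\exp\{(x^2-\tfrac12)/4\}.$$

This is strictly decreasing, and vanishes at $1/\sqrt2$. So (1.4) holds, with $\rho^2=13/8$ and $\beta=48/13$. The best width is asymptotic to $c_0(\log k/k)^{1/3}$, where $c_0$ is about $1.625$.

(7.2) *Example.* Let $f$ be standard Cauchy, and take $x_{1,2}=\pm1/\sqrt5$, so $(B/A)^2=5/9$. For $x>0$, the derivative $\psi'$ has the sign of

$$\tfrac{18}{25}\sqrt5\,(1-3x^2)-\sqrt{6/5}\;x(1+x^2)^{3/2}.$$

This is strictly decreasing, and vanishes at $1/\sqrt5$. Here $\rho^2=15/4$ and $\beta=10/3$.

(7.3) *Example.* For a case with $r=1$, let $f(x)=ze^{-z}$, where $z=e^x$. Take $x_1=\log2$, so $A=B=2e^{-2}$. For $z\le1$, we have $f\le e^{-1}$ and $|f'|<0.162$, whence $\psi<1.47$. For $z>1$, the derivative $\psi'$ has the sign of

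$$2-z+(z-1)^{-1}-\sqrt{Ae^z/z}.$$

This is strictly decreasing, and vanishes at $z=2$. Here $\rho^2=9/4$ and $\beta=4$.

Each example may be rescaled or translated, provided no $x_i$ lands on the origin. This leaves $\beta$ unchanged, and the change in $\theta$ only translates the limit of $y(D(\hat h))$. Apart from such a translation, the law in (1.11) depends on the density through the single number $\beta$.
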